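# Event-Triggered Global Stabilization without a Logic Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Synergistic controllers use a logic variable to overcome obstructions to continuous feedback. We show that the timing of transmissions can do the same work. Consider a smooth control-affine plant on a manifold, with a convex input set, a compact target of unforced equilibria, and Lie rank at least two outside the target. The controller samples and holds one continuous static feedback that vanishes on the target. It transmits according to a static triggering condition, after waiting at least $\tau\ge0$. We prove that such a controller can achieve global asymptotic stability if and only if two conditions hold. First, the plant is asymptotically controllable by inputs held for at least $\tau$, with small inputs near the target and no finite escape within time $\tau$. Second, some continuous feedback that vanishes on the target creates no other equilibrium. For $\tau=0$, no timer is needed, and Zeno behavior can be excluded for all initial plant states outside the target. The result applies to the fully actuated rigid body for every inertia, torque bound and dwell-time, and to the nonholonomic integrator with a $C^\infty$ feedback. The proofs establish existence and do not give closed-form controllers.

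## I. Introduction

### A. Background and Motivations

Continuous static feedback cannot asymptotically stabilize the nonholonomic integrator [2], and it cannot globally asymptotically stabilize the attitude of a rigid body [3]. The known remedies change the feedback law. Depending on the problem, the law is made time-varying [4], discontinuous [5]–[7], or dependent on a logic variable [8], as in synergistic control [9]. Discontinuous laws can also be designed for a positive sampling period [10], [11].

Event-triggering is usually added afterwards, in order to save transmissions. The general designs start from a feedback that stabilizes in continuous time [12], [13], or from a $C^1$ control Lyapunov function [14]. For the two plants above, there is neither a continuous global stabilizer nor such a function.

Zhu, Casau and Silvestre [1] therefore place an event trigger on top of a synergistic controller. Their aim is global asymptotic stability with inter-transmission times longer than the sampling time of the hardware. They obtain global asymptotic stability of a sublevel set of the Lyapunov function, with a dwell-time that depends on the solution. Much of their analysis goes into separating the two kinds of jumps, namely transmissions and logic switches.

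This raises the question of whether both kinds are needed. A zero-order hold already has memory, and transmission times can depend discontinuously on the initial state. We determine when these two features suffice. To our knowledge, no earlier result overcomes the obstructions in [2], [3] by event-triggering a single continuous static feedback.

### B. Challenges and Approaches

The first challenge is that emulation cannot work. For the rigid body, a feedback that solves our problem is never even locally stabilizing in continuous time (Proposition 4). Instead, we attach to each state a loop of input values, and let the feedback run through this loop quickly as the state moves. A short delay of a transmission then selects the value that is sent. Loops with a fast phase are borrowed from convex integration [16]. The phase function comes from a dimension count of the kind used for generic observability [17].

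The second challenge is to choose the transmission times from the plant state and the held input alone. We adapt the ordered patches of Ancona and Bressan [7], also used in [8], to a setting in which the only decision is whether to transmit. The ordered reachable sets of [10] are a related construction.

### C. Contributions

1) For smooth control-affine plants with Lie rank at least two outside the target, we give a necessary and sufficient condition for event-triggered global stabilization by one continuous feedback with a prescribed dwell-time (Theorem 1).

2) When no dwell-time is prescribed, we remove the timer and exclude Zeno solutions starting outside the target (Theorem 2). With unconstrained inputs and two everywhere independent input directions, this replaces any stabilizing synergistic controller whose input vanishes on its target (Corollary 1).

3) We stabilize the desired attitude of a fully actuated rigid body exactly and globally, for every dwell-time and torque bound, without a logic variable (Corollary 2). We also treat driftless systems (Corollary 3).

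### Notations

Smooth means $C^\infty$. We write $|\cdot|$ for the Euclidean norm, $\mathbb T:=\mathbb R/\mathbb Z$, $\overline O$ for the closure of $O$, and $[v,w]$ for the segment joining two vectors. Open sets and balls are relative to the space under discussion. A *gauge* is a nondecreasing sequence $(\eta_k)_{k\in\mathbb Z}$ in $(0,+\infty]$ such that $\eta_k\to0$ as $k\to-\infty$.

## II. Preliminaries

### A. Plant

Let $\mathcal X$ be a smooth manifold without boundary, embedded as a closed subset of $\mathbb R^n$. Let $\mathcal U\subset\mathbb R^m$ be closed and convex, with $0$ in its interior. The plant is

$$\dot x=f(x,u):=f_0(x)+\sum_{i=1}^m u^if_i(x),\qquad (x,u)\in\mathcal Z:=\mathcal X\times\mathcal U, \tag{1}$$

where $f_0,\dots,f_m$ are smooth vector fields on $\mathcal X$. The target $\mathcal A\subset\mathcal X$ is nonempty and compact, and $f_0=0$ on $\mathcal A$. Let $d(x)$ be the Euclidean distance from $x$ to $\mathcal A$, and put

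$$\mathcal X':=\mathcal X\setminus\mathcal A,\qquad \Sigma_k:=\{x\in\mathcal X:2^k\le d(x)\le2^{k+1}\},$$
$$\mathcal B:=\mathcal A\times\{0\},\qquad \|(x,u)\|:=\max\{d(x),|u|\}.$$

Let $\Phi_t(x,u)$ be the solution from $x$ under the constant input $u$. Then $\varphi_t(x,u):=(\Phi_t(x,u),u)$ is a local flow on $\mathcal Z$. It fixes every point of the compact set $\mathcal B$, so for each $T\ge0$,

$$\max_{0\le t\le T}\|\varphi_t(z)\|\to0\quad\text{as }\|z\|\to0. \tag{2}$$

**Assumption 1.** At each point of $\mathcal X'$, the fields $f_0,\dots,f_m$ and their iterated Lie brackets span a space of dimension at least two.

Fix $\tau\ge0$.

**Definition 1 (Plans).** A *plan* from $x_0$ is a finite nonempty list of pieces $(u_1,T_1),\dots,(u_N,T_N)$, with $u_i\in\mathcal U$ and $T_i\ge\tau$, whose *nodes* $x_i:=\Phi_{T_i}(x_{i-1},u_i)$ are defined. It *ends* at $x_N$. Its *size* is the maximum of $\|\varphi_t(x_{i-1},u_i)\|$ over all $i$ and all $t\in[0,T_i]$. It is a *$\kappa$-plan* if $u_i=\kappa(x_{i-1})$ for each $i$.

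**Definition 2 (Controllability).** A class of plans is *steering* if there is a gauge $\eta$ with the following property. For each $k$, each $x\in\Sigma_k$ and each $r>0$, the class contains a plan from $x$ that has size less than $\eta_k$ and ends in $\{d<r\}$. The plant is *$\tau$-controllable* if $\varphi_\tau$ is defined on all of $\mathcal Z$ and the class of all plans is steering.

For $\tau=0$, this is global asymptotic controllability with small inputs near the target.

**Definition 3 (Non-Stalling Feedback).** A continuous map $\kappa_0:\mathcal X\to\mathcal U$ is *non-stalling* if it vanishes on $\mathcal A$ and $f(x,\kappa_0(x))\ne0$ for each $x\in\mathcal X'$.

No stability property is required of a non-stalling feedback.

**Lemma 1.** Let $\mathcal P$ be a class of plans.

(a) If $\mathcal P$ is closed under concatenation and has the property in Definition 2 for $r=2^k$, then it is steering.

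(b) Suppose $\mathcal P$ is steering and $\varphi_\tau$ is defined on $\mathcal Z$. Let $c:\mathcal X\times\mathbb T\to\mathcal U$ be continuous and vanish on $\mathcal A\times\mathbb T$. Then there is a gauge $\eta'$ such that, for each $(x,s)\in\Sigma_k\times\mathbb T$, the piece $(c(x,s),\tau)$, followed if necessary by a plan in $\mathcal P$, ends in $\{d<2^k\}$ and has size less than $\eta'_k$.

*Proof.* For (a), a point of $\{d<2^k\}$ lies in $\mathcal A$ or in some $\Sigma_{k'}$ with $k'<k$, so we can iterate. For (b), the size of the first piece tends to zero uniformly as $k\to-\infty$, by (2). The steering property then gives the same for the continuation. ∎

### B. Synergistic Controllers

A synergistic controller applies $u=\kappa_s(x,q)$, where $\kappa_s$ is continuous and $q$ belongs to a finite set. It switches $q$ when this lowers a Lyapunov function by at least a fixed positive amount. Under conditions S1)–S6) of [1], a compact set $\mathcal A_0$ of pairs $(x,q)$ is globally asymptotically stable [1, Proposition 4].

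**Proposition 1.** Suppose (1) has such a controller, $\mathcal A_0$ projects onto $\mathcal A$, and $\kappa_s=0$ on $\mathcal A_0$. Then (1) is $0$-controllable.

*Proof.* Given $x$, take a nearest point $a\in\mathcal A$ and a value $q$ with $(a,q)\in\mathcal A_0$. A maximal solution from $(x,q)$ reaches $\{d<r\}$ in finite hybrid time, under a piecewise continuous input. By stability, its distance to $\mathcal A$ and its input are uniformly small when $d(x)$ is small. Approximating this input uniformly by a step function gives the required plan. ∎

### C. Event-Triggered Controllers

We use the notions of hybrid solution and stability from [19]. Given continuous maps $\kappa:\mathcal X\to\mathcal U$ and $\gamma:\mathcal Z\to\mathbb R$, consider the following system on $\mathcal Z\times[0,1]$:

$$\mathcal H:\begin{cases}(\dot x,\dot{\hat u},\dot\ell)=(f(x,\hat u),\,0,\,-\ell), & \gamma(x,\hat u)\le0\ \text{ or }\ \ell\ge e^{-\tau},\\[2pt] (x^+,\hat u^+,\ell^+)=(x,\,\kappa(x),\,1), & \gamma(x,\hat u)\ge0\ \text{ and }\ \ell\le e^{-\tau}.\end{cases} \tag{3}$$

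This is the architecture of [1] with the logic variable deleted and with the usual waiting timer (cf. [15]). Every jump is a transmission, and any two transmissions of any solution are at least $\tau$ apart. If $\tau=0$, the timer has no effect and can be deleted too.

**Definition 4.** The pair $(\kappa,\gamma)$ is *$\tau$-stabilizing* if $\kappa=0$ on $\mathcal A$, every maximal solution to $\mathcal H$ is complete, and $\mathcal B\times[0,1]$ is stable and globally attractive.

The system $\mathcal H$ satisfies the hybrid basic conditions, so this stability is robust in the sense of [19, Theorem 7.21]. The complement of the jump set is open and lies in the flow set. Hence every bounded maximal solution is complete.

To specify $\gamma$, it suffices to give closed sets $C,D$ with $C\cup D=\mathcal Z$. Take smooth nonnegative functions $\gamma_C,\gamma_D$ on $\mathbb R^{n+m}$ whose zero sets are $C$ and $D$. Then $\gamma:=\gamma_C-\gamma_D$ is smooth and satisfies, within $\mathcal Z$,

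$$\{\gamma\le0\}=C,\qquad \{\gamma\ge0\}=D. \tag{4}$$

## III. Guaranteeing Controllability by Transmission Times

In this section we build one feedback whose transmission times suffice to steer the plant. Throughout, Assumption 1 holds and $\kappa_0$ is a non-stalling feedback.

We may take $\kappa_0$ smooth on $\mathcal X'$. Indeed, a partition of unity gives a smooth $\mathcal U$-valued approximation on $\mathcal X'$ whose error is less than both $d(x)$ and $|f(x,\kappa_0(x))|/(1+\sum_{i\ge1}|f_i(x)|)$. Extended by zero, it is non-stalling.

Call $(y,v)\in\mathcal X'\times\mathcal U$ *linked* if there is $w\in\mathcal U$, with $|w|\le\|(y,v)\|$, such that $f(y,\cdot)$ has no zero on $[\kappa_0(y),w]\cup[w,v]$. For example, $(y,\kappa_0(y))$ is linked. The next proof varies holding times as in the dwell-time version of Krener's theorem [18, Proposition 7].

**Lemma 2.** Consider a plan with $x_0,\dots,x_{N-1}\in\mathcal X'$ and $u_1=\kappa_0(x_0)$. All pairs $(x_{i-1},u_i)$ can be made linked by arbitrarily small changes of $u_2,\dots,u_N$ within $\mathcal U$ and arbitrarily small increases of $T_1,\dots,T_{N-1}$.

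*Proof.* Let $\mathcal R$ be the set of $y\in\mathcal X'$ at which $f_0(y),\dots,f_m(y)$ span a space of dimension at least two. For $y\in\mathcal R$, the image of the affine map $f(y,\cdot)$ is not contained in a line through the origin. In particular, the inputs $v$ with $f(y,v)\ne0$ are dense in $\mathcal U$.

For each such $v$, the pair $(y,v)$ is linked. To see this, note that the conditions $f(y,w)\in\mathbb Rf(y,v)$ and $f(y,w)\in\mathbb Rf(y,\kappa_0(y))$ define proper affine subspaces, possibly empty. Choose a small $w$ outside both. On each of the two segments, $f(y,\cdot)$ is then a convex combination of two independent vectors.

Next, a nonconstant constant-input trajectory cannot remain in $\mathcal X'\setminus\mathcal R$ for a positive time. Otherwise a short part of it would be an embedded arc tangent to every $f_i$. Every bracket would then be tangent to it, contrary to Assumption 1.

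We conclude by induction, starting from the linked pair $(x_0,u_1)$. If $(x_{i-1},u_i)$ is linked and $i<N$, then $f(x_{i-1},u_i)\ne0$. Increase $T_i$ slightly so that $x_i\in\mathcal R$. Then change $u_{i+1}$ slightly so that $f(x_i,u_{i+1})\ne0$. Sufficiently small changes keep the plan defined and keep $x_0,\dots,x_{N-1}$ in $\mathcal X'$. ∎

Given a gauge $\eta$, a *label of level $k$* is a triple $a=(O_a,v_a,w_a)$ such that:

- $O_a$ is open, with compact closure contained in $\{2^{k-1}<d<\eta_k\}$;
- $v_a,w_a\in\mathcal U$ have norm less than $\eta_k$;
- for each $x\in\overline{O_a}$, the map $f(x,\cdot)$ has no zero on $[\kappa_0(x),w_a]\cup[w_a,v_a]$.

A linked pair $(y,v)$ with $d(y)>2^{k-1}$ and $\|(y,v)\|<\eta_k$ gives such a label. Take $v_a=v$, and let $O_a$ be any sufficiently small open neighborhood of $y$.

**Lemma 3.** Suppose finitely many labels of each level are given. There are nonempty open arcs $\Theta_a\subset\mathbb T$ and a continuous map $c:\mathcal X\times\mathbb T\to\mathcal U$, smooth on $\mathcal X'\times\mathbb T$, such that every $c(\cdot,s)$ is non-stalling and $c=v_a$ on $O_a\times\Theta_a$.

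*Proof.* There are countably many labels, so we can assign pairwise disjoint open arcs $\Theta'_a$ to them. Choose $\Theta_a$ with closure in $\Theta'_a$. Choose an open set $O'_a\supset\overline{O_a}$ such that $(O'_a,v_a,w_a)$ is still a label of the same level. Let $\beta_a$ be smooth, valued in $[0,1]$, compactly supported in $O'_a\times\Theta'_a$, and equal to one on $O_a\times\Theta_a$.

Let $p_a(x,\lambda)$, $\lambda\in[0,1]$, traverse the two segments from $\kappa_0(x)$ through $w_a$ to $v_a$. By making it stationary for a while at $w_a$, we can take it smooth in $(x,\lambda)$. Put

$$c(x,s):=\begin{cases}p_a(x,\beta_a(x,s)), & (x,s)\in O'_a\times\Theta'_a,\\ \kappa_0(x), & \text{otherwise.}\end{cases}$$

The sets $O'_a$ are locally finite in $\mathcal X'$, so $c$ is smooth on $\mathcal X'\times\mathbb T$. By construction, $f(x,c(x,s))\ne0$ there. If $(x,s)\in O'_a\times\Theta'_a$ and $a$ has level $k$, then $2^{k-1}<d(x)$ and $|c(x,s)|\le\max\{|\kappa_0(x)|,\eta_k\}$. Hence $c(x,s)\to0$ uniformly as $d(x)\to0$. ∎

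A *bundle of level $k$* is a pair $(Q,\Delta)$ with the following properties. The set $Q\subset\mathcal Z$ is compact and $f\ne0$ on $Q$. The interval $\Delta\subset[0,\infty)$ is compact and has positive length. For each $(z,t)\in Q\times\Delta$, the point $\Phi_t(z)$ is defined and lies in $\{2^{k-1}<d<\eta_k\}$.

**Lemma 4.** Suppose a gauge and finitely many bundles of each level are given. There is a smooth map $\psi:\mathcal X'\to\mathbb T$ such that, for each given bundle $(Q,\Delta)$ and each $z\in Q$, the map $t\mapsto\psi(\Phi_t(z))$ sends $\Delta$ onto $\mathbb T$.

*Proof.* This is proved in Appendix A. ∎

**Proposition 2.** Suppose Assumption 1 holds, the plant is $\tau$-controllable, and a non-stalling feedback exists. Then there is a non-stalling feedback $\kappa$, smooth on $\mathcal X'$, such that the $\kappa$-plans are steering.

*Proof.* *Step 1: the loops.* Apply Lemma 1(b) to the map $(x,s)\mapsto\kappa_0(x)$. For some gauge $\eta$, each $x\in\Sigma_k$ has a plan that starts with the input $\kappa_0(x)$, has size less than $\eta_k$, and ends in $\{d<2^k\}$. Stop it at its first node in that set, and apply Lemma 2 with changes small enough to preserve these properties. We obtain labels $a_1,\dots,a_N$ of level $k$ with

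$$x_{i-1}\in O_{a_i},\qquad v_{a_i}=u_i.$$

These relations, the size bound and the end condition persist when the same pieces are applied from any point near $x$. Cover the compact set $\Sigma_k$ by finitely many such neighborhoods and retain their labels. Do this for every $k$, and let $c$ be given by Lemma 3.

Call a plan a *$c$-plan* if $u_i=c(x_{i-1},s_i)$ for some phases $s_i\in\mathbb T$. The plans just constructed are $c$-plans, with $s_i\in\Theta_{a_i}$. By Lemma 1(a), the $c$-plans are steering.

*Step 2: the phase.* By Lemma 1(b), there is a gauge $\eta'$ with the following property. For each $(x,s)\in\Sigma_k\times\mathbb T$, there is a $c$-plan from $x$ with $s_1=s$ and size less than $\eta'_k$, whose last node is its only node in $\{d<2^k\}$.

Keep its phases $s_2,\dots,s_N$ fixed. Let $(x_0,s_1)$ range over a compact neighborhood $V$ of $(x,s)$ in $\Sigma_k\times\mathbb T$, and let the $i$-th duration range over $\Delta_i:=[T_i,T_i+\varepsilon]$. If $V$ and $\varepsilon>0$ are small enough, all the resulting $c$-plans are defined, have size less than $\eta'_k$, and end in $\{d<2^k\}$. Their other nodes lie in $\{d>2^{k-1}\}$.

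For $i<N$, let $Q_i$ be the compact set of all pairs $(x_{i-1},u_i)$ that occur in these plans. Since each $c(\cdot,s)$ is non-stalling, $(Q_i,\Delta_i)$ is a bundle of level $k$ for the gauge $\eta'$.

Cover each $\Sigma_k\times\mathbb T$ by finitely many sets $V$, and apply Lemma 4 to their bundles. Define

$$\kappa(x):=c(x,\psi(x))\quad\text{on }\mathcal X',\qquad \kappa:=0\quad\text{on }\mathcal A. \tag{5}$$

This feedback is non-stalling and smooth on $\mathcal X'$.

Given $x_0\in\Sigma_k$, put $s_1:=\psi(x_0)$ and pick a retained set $V$ containing $(x_0,s_1)$. For $i=1,\dots,N-1$ in turn, choose the duration in $\Delta_i$ so that $\psi(x_i)=s_{i+1}$. The resulting $c$-plan is a $\kappa$-plan. It has size less than $\eta'_k$ and ends in $\{d<2^k\}$. Lemma 1(a) completes the proof. ∎

## IV. Guaranteeing Global Stability

We now turn these open-loop transmission times into a triggering condition.

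A *funnel* into an open set $W\subset\mathcal Z$ is a pair $P\subset K$, with $P$ open and $K$ compact, such that each $z\in K$ has a time $t_z\ge0$ satisfying

$$\varphi_t(z)\in P\quad\text{for }0<t\le t_z,\qquad \varphi_{t_z}(z)\in W. \tag{6}$$

If $\varphi_T(z_0)\in W$ for some $T\ge0$, then there is a funnel into $W$, with $z_0\in P$, inside any prescribed neighborhood of the arc $\varphi_{[0,T]}(z_0)$. To obtain it, take a small $\varepsilon>0$ and set

$$P:=\bigcup_{0\le t\le T}\varphi_t\big(\{y\in\mathcal Z:|y-z_0|<\varepsilon(1+t)\}\big).$$

Define $K$ in the same way with non-strict inequalities. For $z=\varphi_t(y)\in K$, property (6) holds with $t_z=T-t$. A finite union of funnels into $W$ is again a funnel into $W$.

**Proposition 3.** Suppose $\varphi_\tau$ is defined on $\mathcal Z$. Let $\kappa:\mathcal X\to\mathcal U$ be continuous and vanish on $\mathcal A$. If the $\kappa$-plans are steering, then $(\kappa,\gamma)$ is $\tau$-stabilizing for some smooth $\gamma$.

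*Proof.* Let $G(x,u):=\varphi_\tau(x,\kappa(x))$. This continuous map describes a transmission followed by the compulsory wait. By (2), $\|G(x,u)\|\to0$ as $d(x)\to0$. Put $\mathcal B_k:=\{z:\|z\|<2^k\}$.

*Step 1: patches.* Let $z=(x,u)$ satisfy $2^k\le\|z\|\le2^{k+1}$. There is a finite chain of moves from $z$ into $\mathcal B_k$, each move being an application of $G$ or a flow. If $x\in\mathcal A$, one application of $G$ suffices. Otherwise, follow a $\kappa$-plan that ends close enough to $\mathcal A$, realizing its $i$-th piece by $G$ and then $\varphi_{T_i-\tau}$, and apply $G$ once more. For a suitable gauge, all these chains stay in $\{\|\cdot\|<\eta_k\}$.

Work backward along the chain, starting with $W=\mathcal B_k$. For a flow move, choose a funnel $P\subset K$ into $W$, with $P$ containing the initial point of the move. For a $G$-move, choose an open ball $P$ and a compact ball $K\supset P$ about the initial point, with $G(K)\subset W$. Call these pairs *flow patches* and *jump patches*, respectively. Keep $K$ inside $\{\|\cdot\|<\eta_k\}$, and use $P$ as the set $W$ for the preceding move.

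By compactness, the open sets from finitely many chains cover $\{2^k\le\|z\|\le2^{k+1}\}$. List their patches in the order of construction, and say that they have level $k$. Join these lists in increasing order of $k$, and number the patches $(P_i,K_i)$ by consecutive integers. Define

$$\nu(z):=\min\{i:z\in P_i\}\quad\text{for }z\notin\mathcal B,\qquad \nu:=-\infty\quad\text{on }\mathcal B,$$

and put $\Omega_i:=\{\nu<i\}$. The minimum exists because patches of low level are close to $\mathcal B$.

If patch $i$ has level $k$, then $\Omega_i=\mathcal B_k\cup\bigcup_{l<i}P_l$. Thus $\Omega_i$ is open and contains the set $W$ of patch $i$. Moreover,

$$\nu\text{ has bounded sublevel sets},\qquad \nu(z)\to-\infty\iff\|z\|\to0. \tag{7}$$

*Step 2: the triggering condition.* Put

$$C:=\mathcal B\cup\bigcup_{\text{flow patches }i}(K_i\setminus\Omega_i),\qquad D:=\mathcal B\cup\bigcup_{\text{jump patches }i}(K_i\setminus\Omega_i).$$

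Each $z\notin\mathcal B$ belongs to $K_i\setminus\Omega_i$ for $i=\nu(z)$, so $C\cup D=\mathcal Z$. Its neighborhood $P_{\nu(z)}\cap\{\|\cdot\|>\|z\|/2\}$ meets only finitely many of the compact sets $K_i\setminus\Omega_i$. Hence $C$ and $D$ are closed. Choose $\gamma$ as in (4).

*Step 3: decrease of $\nu$.* If $z\in D\setminus\mathcal B$, then $z\in K_i\setminus\Omega_i$ for some jump patch. Therefore

$$\nu(G(z))<i\le\nu(z). \tag{8}$$

Now consider a flow arc in $C$ that starts at $z\notin\mathcal B$. Then $z\in K_i\setminus\Omega_i$ for some flow patch, and $t_z>0$ in (6). On $(0,t_z]$ we have $\nu(\varphi_t(z))\le i\le\nu(z)$, and $\nu(\varphi_{t_z}(z))<i$. If the arc lasts until $t_z$, repeat the argument from there.

On a compact time interval, the arc stays away from the equilibria in $\mathcal B$. By (7), only finitely many repetitions fit in that interval. Consequently, $\nu$ is nonincreasing along flow arcs in $C$, and tends to $-\infty$ along those of infinite duration.

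*Step 4: stability.* Consider a maximal solution to $\mathcal H$ and write $z=(x,\hat u)$. Call an instant *armed* if $\ell\le e^{-\tau}$. Any flow of positive duration through armed instants stays in $C$. Each jump starts at an armed instant with $z\in D$, and the value at the next armed instant is $G(z)$. Thus $\nu(z)$ is nonincreasing over the armed instants.

Up to the first armed instant, $z=\varphi_t(z(0,0))$ with $t\le\tau$. At each later instant that is not armed, $z=\varphi_t(x,\kappa(x))$, where $t\le\tau$ and $x$ is the state at the latest jump. By (2) and (7), the set $\mathcal B\times[0,1]$ is stable and the solution is bounded. Hence the solution is complete.

It either jumps infinitely often or eventually flows forever in $C$. In both cases, Step 3 gives $\nu(z)\to-\infty$ over the armed instants. By (2) and (7) again, $\|z\|\to0$. ∎

We can now state the main result.

**Theorem 1.** Suppose Assumption 1 holds for the plant (1), and let $\tau\ge0$. A $\tau$-stabilizing pair exists if and only if

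(i) the plant is $\tau$-controllable, and

(ii) the plant has a non-stalling feedback.

In that case, $\gamma$ can be chosen smooth and $\kappa$ smooth outside $\mathcal A$.

*Proof.* Sufficiency follows from Propositions 2 and 3.

Conversely, let $(\kappa,\gamma)$ be $\tau$-stabilizing. If $f(x,\kappa(x))=0$, then the plant state is constant along every solution from $(x,\kappa(x),1)$. Attractivity forces $x\in\mathcal A$, so $\kappa$ is non-stalling.

A maximal solution from $(x,u,1)$ is complete and cannot jump before time $\tau$. Hence $\varphi_\tau(x,u)$ is defined. Finally, truncate a maximal solution from $(x,\kappa(x),1)$ at a late jump, or late in its final flow interval. This gives a plan ending arbitrarily close to $\mathcal A$. Stability and continuity of $\kappa$ bound the sizes of these plans by a gauge. ∎

Condition (i) concerns only open-loop inputs. Suppose Assumption 1 and (ii) hold, and constant inputs cause no finite escape. Then every dwell-time attained by some globally stabilizing zero-order-hold controller, with small inputs near the target, is also attained by (3). Logic variables, further controller memory and discontinuous laws do not increase it.

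For $\tau=0$, Proposition 3 does not prevent transmissions from accumulating as the state reaches the target. A finer construction does.

**Theorem 2.** Suppose Assumption 1 holds, the plant is $0$-controllable, and a non-stalling feedback exists. Then there is a $0$-stabilizing pair, with the regularity in Theorem 1, that has the following property. Every maximal solution with $x(0,0)\notin\mathcal A$ is defined for all $t\ge0$, has finitely many transmissions in each bounded time interval, and never transmits twice at the same time.

*Proof.* This is proved in Appendix B. ∎

**Corollary 1.** Suppose $\mathcal U=\mathbb R^m$ and $f_1,f_2$ are linearly independent at every point. Then a $\tau$-stabilizing pair exists if and only if the plant is $\tau$-controllable. If the plant has a synergistic controller as in Proposition 1, then the conclusion of Theorem 2 holds.

*Proof.* Assumption 1 is immediate. With $e_1$ the first basis vector of $\mathbb R^m$, put

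$$\kappa_0:=\left(d-\frac{\langle f_0,f_1\rangle}{|f_1|^2}\right)e_1.$$

Then $\langle f(x,\kappa_0(x)),f_1(x)\rangle=d(x)|f_1(x)|^2$, so $\kappa_0$ is non-stalling. Apply Theorems 1 and 2 and Proposition 1. ∎

The following examples show that neither Assumption 1 nor condition (ii) can simply be omitted.

**Example 1 (Lie Rank One).** Consider $\dot\vartheta=u$ on the circle, with target $\vartheta=0$. The plant is $\tau$-controllable for every $\tau$, and $1-\cos\vartheta$ is non-stalling. However, every non-stalling feedback has constant sign outside the target. Solutions that begin with a transmission therefore move in only one direction. From one side of the target, they can converge only by going around the circle, which violates stability. The necessity proof above did not use Assumption 1, so no stabilizing pair exists.

**Example 2 (Unavoidable Equilibria).** On $\mathbb S^2\times\mathbb R$, consider

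$$\dot p=(I-pp^\top)u,\qquad \dot y=p_1\dot p_2-p_2\dot p_1,$$

with a point target. First brackets generate the $y$-direction where $p_3\ne0$, and second brackets generate it on the equator. The argument in Corollary 3 below then gives $\tau$-controllability for every $\tau$. Yet, by the hairy ball theorem, every continuous feedback creates an equilibrium on each sphere $\{y=\text{const}\}$. Thus (i) does not imply (ii).

## V. Application

### A. Rigid Body Attitude

Consider the plant

$$\dot R=R\,\omega^\times,\qquad J\dot\omega=(J\omega)\times\omega+u,\qquad |u|\le\bar u, \tag{9}$$

on $\mathcal X=\mathrm{SO}(3)\times\mathbb R^3$, with target $\mathcal A=\{(I,0)\}$. Here $\omega^\times v:=\omega\times v$.

**Corollary 2.** For every inertia $J=J^\top\succ0$, every $\bar u>0$ and every $\tau>0$, the plant (9) has a $\tau$-stabilizing pair. The triggering function is smooth, and the feedback is continuous everywhere and smooth outside $(I,0)$.

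*Proof.* The three input fields are independent, so Assumption 1 holds. An equilibrium requires $\omega=0$ and $u=0$, so $\bar u\min\{d,1\}e_1$ is non-stalling. The energy $H:=\frac12\omega^\top J\omega$ is proper on $\mathcal X$ and satisfies $\dot H=\omega^\top u$. Hence there is no finite escape. It remains to prove that the class of all plans is steering.

First consider plans $(u_1,\tau),(u_2,\tau)$. At the target and at zero input, the derivative of the end point with respect to $(u_1,u_2)$ is, in exponential coordinates,

$$(u_1,u_2)\mapsto\Big(\tfrac{\tau^2}{2}J^{-1}(3u_1+u_2),\ \tau J^{-1}(u_1+u_2)\Big).$$

This map is invertible. By the implicit function theorem, each state near the target can be steered exactly to it, by a plan whose size tends to zero with $d(x)$.

Let $\mathcal W$ be the set of states from which some plan ends at the target. It now suffices to show $\mathcal W=\mathcal X$. By the preceding paragraph and continuous dependence, $\mathcal W$ is open.

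Let $e$ be a unit principal axis, with $Je=\lambda e$. The pieces $(\lambda\alpha e/T^2,T)$ and $(-\lambda\alpha e/T^2,T)$ perform a rest-to-rest rotation through the angle $\alpha$ about $e$. They are admissible for large $T$. Every rotation is a product of three rotations about principal axes, so $\mathcal W$ contains every state with $\omega=0$.

Suppose $\mathcal W\ne\mathcal X$. Then $H$ attains its minimum over $\mathcal X\setminus\mathcal W$ at some state $x$, which has $\omega\ne0$. Along the unforced motion from $x$, the velocity $\omega(t)$ never vanishes. Hence $y:=\int_0^T\omega(t)\,dt$ is nonzero for some $T\ge\tau$. The piece $(-\varepsilon y,T)$ changes $H$ by $-\varepsilon|y|^2+O(\varepsilon^2)$. For small $\varepsilon>0$, it is admissible and ends in $\mathcal W$, by minimality. This gives $x\in\mathcal W$, a contradiction. Theorem 1 now applies. ∎

Composing this pair with the covering $\mathbb S^3\to\mathrm{SO}(3)$ gives a controller for the quaternion model of [1]. It globally asymptotically stabilizes the set of the two rest states that represent the desired attitude. Table I compares the two results.

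**Table I.** Guarantees for attitude stabilization.

| | [1, Corollary 1] | Corollary 2 |
|---|---|---|
| Stabilized set | Lyapunov sublevel set | desired attitude at rest |
| Dwell-time | depends on the solution | any prescribed value, for all solutions |
| Logic variable | yes | no |
| Closed-form controller | yes | no |

The next proposition explains why neither periodic sampling nor emulation yields such a controller. Part (a) is the argument of [3] applied to a map.

**Proposition 4.** Consider (9) with a continuous feedback $\kappa$.

(a) If $T:\mathcal X\to(0,\infty)$ is continuous, then $(I,0)$ is not globally asymptotically stable for the map $x\mapsto\Phi_{T(x)}(x,\kappa(x))$.

(b) If $\kappa$ belongs to a $\tau$-stabilizing pair, then $(I,0)$ is not locally asymptotically stable for $\dot x=f(x,\kappa(x))$.

*Proof.* (a) The map is homotopic to the identity. Global asymptotic stability would make some iterate send $\mathrm{SO}(3)\times\{0\}$ into a contractible neighborhood of the target. Then $\mathrm{SO}(3)$ would be contractible, which is false.

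(b) The feedback is non-stalling. In the left trivialization, the closed-loop field is

$$\big(\omega,\ J^{-1}((J\omega)\times\omega+\kappa(R,\omega))\big).$$

Replacing $\omega$ by $\lambda\omega$ in the second component, for $\lambda\in[0,1]$, creates no new zero. The index at $(I,0)$ therefore equals, up to sign, the index at $I$ of the field $R\,\kappa(R,0)^\times$ on $\mathrm{SO}(3)$. This field has no other zero, so its index is $\chi(\mathrm{SO}(3))=0$ by the Poincaré–Hopf theorem. An asymptotically stable zero of a continuous vector field has index $\pm1$ [20, §11.1]. ∎

### B. Driftless Systems

**Corollary 3.** Let $\mathcal X$ be connected and of dimension at least two, and let $\mathcal A$ be a point. Suppose $f_0=0$, the fields $f_1,\dots,f_m$ are bracket generating, and a non-stalling feedback exists. Then, for every $\tau>0$, there is a $\tau$-stabilizing pair with both $\kappa$ and $\gamma$ smooth everywhere.

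*Proof.* By the Chow–Rashevskii theorem, any two points of a connected open set can be joined within it by finitely many integral arcs of the fields $\pm f_i$. Replacing a piece $(u,T)$ by $(\lambda u,T/\lambda)$, with $0<\lambda\le1$, preserves its path. Applying these facts to $\mathcal X$ and to small coordinate balls about the target proves $\tau$-controllability.

Take $\kappa$ from Proposition 2. Let $(\chi_i)_{i\in\mathbb N}$ be a partition of unity on $\mathcal X'$ with compact supports. Choose $\varepsilon_i\in(0,1]$ decreasing so fast that $\tilde\kappa:=\sum_i\varepsilon_i\chi_i\kappa$ converges with all derivatives on $\mathcal X$. Then $\tilde\kappa$ is smooth, and on $\mathcal X'$ it equals $\lambda(x)\kappa(x)$ with $0<\lambda(x)\le1$. Rescaling each piece turns a $\kappa$-plan into a $\tilde\kappa$-plan with the same nodes and no larger size. Proposition 3 therefore applies to $\tilde\kappa$. ∎

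The corollary covers the nonholonomic integrator

$$\dot x_1=u^1,\qquad \dot x_2=u^2,\qquad \dot x_3=x_1u^2-x_2u^1,$$

for which a small multiple of $\min\{d,1\}e_1$ is non-stalling. It also covers $\dot x=(I-xx^\top)u$ on every sphere of dimension at least two. There, stereographic projection provides a tangent field that vanishes only at the target.

## VI. Conclusion

For smooth control-affine plants with Lie rank at least two outside the target, we characterized global stabilization by event-triggering a single continuous feedback. Apart from open-loop controllability at the prescribed dwell-time, the only requirement is that some continuous feedback, zero on the target, creates no other equilibrium. The rigid body and the nonholonomic integrator meet both requirements for every dwell-time.

The constructed feedback may oscillate rapidly in the state, and the trigger needs continuous state monitoring. We have not estimated convergence rates or robustness margins. Explicit pairs with such estimates remain to be found.

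## Appendix

### A. Proof of Lemma 4

We first find a smooth $\theta:\mathcal X'\to\mathbb R$, with $|\theta-\log_2d|<1$, that is not constant on any nonconstant constant-input arc in $\mathcal X'$.

Choose a smooth $\rho$ on $\mathcal X'$ with $|\rho-\log_2d|<1/2$. Let $\iota(x):=x/\sqrt{1+|x|^2}$, which is a diffeomorphism of $\mathbb R^n$ onto the open unit ball. Put $r:=n+m+1$, and let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree at most $r$. For $p\in\Pi$, set $\theta_p:=\rho+p\circ\iota$.

The manifold $\mathcal N:=\{z\in\mathcal X'\times\mathbb R^m:f(z)\ne0\}$ has dimension less than $r$. Define $\Psi:\mathcal N\times\Pi\to\mathbb R^r$ by

$$\Psi(z,p):=\left(\frac{d^i}{dt^i}\theta_p(\Phi_t(z))\Big|_{t=0}\right)_{i=1}^r.$$

For fixed $z\in\mathcal N$, there is an affine function $\lambda$ with $\lambda(\iota(\Phi_t(z)))=t+O(t^2)$. The derivatives of $\Psi$ in the directions $\lambda,\lambda^2,\dots,\lambda^r\in\Pi$ form a triangular matrix with diagonal $1!,\dots,r!$. Hence $\Psi$ is a submersion.

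Its zero set is empty or a manifold of dimension less than $\dim\Pi$. The projection of this set to $\Pi$ thus has measure zero. Choose $p$ outside the projection, with $|p|<1/2$ on the unit ball. Then $\theta:=\theta_p$ has the required properties.

For a bundle $(Q,\Delta)$, the difference between the maximum and the minimum of $\theta(\Phi_t(z))$ over $t\in\Delta$ is positive and continuous in $z\in Q$. It therefore has a common lower bound $b_k>0$ over the finitely many bundles of level $k$.

The corresponding values of $\theta$ lie in a compact interval $\Lambda_k$ with $\min\Lambda_k\ge k-2$ and $\max\Lambda_k\le1+\log_2\eta_k$. Each bounded interval meets only finitely many $\Lambda_k$. We can thus choose a smooth increasing $h:\mathbb R\to\mathbb R$ with $h'\ge1/b_k$ on $\Lambda_k$ for every $k$. Along each arc of each bundle, $h\circ\theta$ covers an interval of length at least one. Take $\psi:=h\circ\theta \bmod 1$. ∎

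### B. Proof of Theorem 2

We give different pieces different input values, so that the held input identifies the piece being executed. The trigger can then enforce entire plans, including a pause of fixed minimum length.

*Step 1: plans with a pause.* Extend the fields $f_i$ smoothly to $\mathbb R^n$. There are $L,T_*>0$, with $e^{2LT_*}\le4/3$, such that for $\|z\|\le1$ the solution $x(t)=\Phi_t(z)$ exists on $[0,2T_*]$ and satisfies

$$|\ddot x|\le L|\dot x|,\qquad |f_0(x)|\le L\,d(x).$$

On this interval, $|\dot x(t)-\dot x(0)|\le|\dot x(0)|/3$. The solution is therefore injective if $f(z)\ne0$. If the input is zero, then $d(x(t))\ge\frac34d(x(0))$.

From $x\in\Sigma_k$, start with the piece $(\kappa_0(x),0)$. If $k\le-2$, add the *pause* $(0,T_*)$. Continue with a plan given by $0$-controllability, stopped at the first instant when $d=\frac34\,2^k$. This last part is kept even if its duration is zero. The sizes of these plans are bounded by a gauge $\eta$.

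Apply Lemma 2 with sufficiently small changes. All pairs $(x_{i-1},u_i)$ are then linked. The plan ends in $\{d<2^k\}$ and stays in the open set

$$Y_k:=\{(x,u)\in\mathcal Z:d(x)>2^{k-1},\ \|(x,u)\|<\eta_k\}.$$

Its pause, if any, is an injective arc of duration in $[T_*,2T_*]$.

*Step 2: labels.* Working backward, choose labels $a_N,\dots,a_1$ of level $k$, with $x_{i-1}\in O_{a_i}$ and $v_{a_i}=u_i$. Write $T_{a_i}:=T_i$. Take the neighborhoods so small that, for $a=a_i$ and each $x\in\overline{O_a}$:

- **L1)** $\varphi_t(x,v_a)\in Y_k$ for $0\le t\le T_a$;
- **L2)** $\Phi_{T_a}(x,v_a)$ lies in $O_{a_{i+1}}$ if $i<N$, and in $\{2^{k-1}<d<2^k\}$ if $i=N$;
- **L3)** if $a$ is the pause, then $\Phi_t(x,v_a)\notin\overline{O_{a_{i+1}}}$ for $0\le t\le T_*/2$.

Injectivity of the pause makes L3) possible.

For each $k$, retain finitely many plans whose sets $O_{a_1}$ cover $\Sigma_k$, and call their first labels *initial*. For $i<N$, the only *successor* of $a_i$ is $a_{i+1}$. The successors of $a_N$ are the initial labels of level $k-1$.

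With the sets $O_a$ fixed, all requirements are open conditions on each $v_a$ separately. Since there are countably many labels, we can perturb the values $v_a$ to make them pairwise distinct. Let $c$ be given by Lemma 3. Enlarge the gauge so that $(x,c(x,s))\in Y_k$ for each $(x,s)\in\Sigma_k\times\mathbb T$.

*Step 3: the feedback.* By compactness and the Lebesgue number lemma, there are $\varepsilon_a,\varepsilon'_k>0$ with the following properties.

- Condition L1) holds up to time $T_a+\varepsilon_a$. For each $x\in\overline{O_a}$, the arc $\Phi_{[T_a,T_a+\varepsilon_a]}(x,v_a)$ lies in $O_b$ for some successor $b$ of $a$.
- For each $(x,s)\in\Sigma_k\times\mathbb T$, the arc $\Phi_{[0,\varepsilon'_k]}(x,c(x,s))$ lies in $O_b$ for some initial label $b$ of level $k$.

These arcs form finitely many bundles of each level. Take $\psi$ from Lemma 4 and define $\kappa$ by (5). Put $E_b:=O_b\cap\psi^{-1}(\Theta_b)$. This set is open, $\kappa=v_b$ on $\overline{E_b}$, and each of the arcs above meets the corresponding $E_b$.

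*Step 4: the triggering condition.* The compact tubes $\varphi_{[0,T_a+\varepsilon_a]}(\overline{O_a}\times\{v_a\})$ are pairwise disjoint, because their input values differ. They are locally finite in $\mathcal Z\setminus\mathcal B$, as are the sets $Y_k$. Hence the tubes have open neighborhoods $V_a$ with pairwise disjoint closures, such that $\overline{V_a}\subset Y_k$ when $a$ has level $k$. Define the open sets

$$M_a:=V_a\cap\bigcup_{b\text{ successor of }a}(E_b\times\mathcal U),\qquad M:=\bigcup_{b\text{ initial}}(E_b\times\mathcal U).$$

By Step 3 and compactness, there is a funnel $P_a\subset K_a\subset V_a$ into $M_a$ with $\overline{E_a}\times\{v_a\}\subset P_a$. Likewise, there is a funnel $P^k\subset K^k\subset Y_k$ into $M$ such that $P^k$ contains the graph of $\kappa$ over $\Sigma_k$. Put

$$W_0:=\bigcup_a(P_a\cup M_a),\qquad W_1:=W_0\cup M,\qquad W_2:=W_1\cup\bigcup_kP^k,$$

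$$C:=\mathcal B\cup\bigcup_a(K_a\setminus M_a)\cup\bigcup_k(K^k\setminus W_1),$$

$$D:=\bigcup_a\overline{M_a}\ \cup\ (\overline M\setminus W_0)\ \cup\ (\mathcal Z\setminus W_2).$$

These sets cover $\mathcal Z$, and $D$ contains $\mathcal A\times\mathcal U$. Both are closed, by local finiteness outside $\mathcal B$. Choose $\gamma$ as in (4).

*Step 5: locking.* Say that a maximal solution is *locked on $b$* when its state belongs to $\overline{E_b}\times\{v_b\}$. We make two observations.

(A) Suppose the solution is in $P_a$. The open set $M_a$ is disjoint from $C$. By (6), the solution must jump in finite time without leaving $P_a$. Since $D\cap P_a\subset\overline{M_a}$, this jump locks it on a successor $b$ of $a$. It is then in $P_b$, so the argument repeats.

(B) Suppose the solution is in $P^k$. By (6), it stays there until it jumps or reaches $M$. Every point $(x,u)\in D\cap P^k$ has $x\in\overline{E_b}$ for some $b$, so a jump locks the solution. If instead it reaches $M$ and keeps flowing, then it is in $C\cap M\subset\bigcup_a(K_a\setminus M_a)$. It immediately enters some $P_a$, and (A) applies.

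Now let $x(0,0)\in\mathcal X'$. If the solution starts with a jump, it lands on the graph of $\kappa$, and hence in some $P^k$. If it starts with a flow, then it starts in $C\setminus\mathcal B$ and immediately enters some $P_a$ or $P^k$. Thus it is locked after at most two jumps.

*Step 6: stability and transmission times.* Apart from its initial point, the solution is contained until locking in two sets $Y_k$ and $Y_{k'}$, where

$$2^{k-1}<d(x(0,0)),\qquad 2^{k'-1}<\eta_k.$$

It then locks on a label whose level $k''$ satisfies $2^{k''-1}<\max\{\eta_k,\eta_{k'}\}$. All three levels tend to $-\infty$ uniformly as $d(x(0,0))\to0$.

After locking, the solution follows successors forever and stays in the set $Y_k$ of the current level. This level never increases, and it drops by one at the end of each plan. If instead $x(0,0)\in\mathcal A$, the solution starts in $\mathcal B$ or jumps into it at once, and remains there. This proves completeness, stability and global attractivity.

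A solution with $x(0,0)\in\mathcal X'$ stays in $\mathcal X'\times\mathcal U$ and executes infinitely many pauses. By L3), each lasts at least $T_*/2$. Its transmission times therefore tend to infinity.

Finally, $(x,\kappa(x))\notin D$ for $x\in\mathcal X'$. Otherwise there would be a constant solution that jumps forever, contrary to attractivity. Hence no two transmissions of the solution occur at the same time. ∎

## References

[1] X. Zhu, P. Casau, and C. Silvestre, "Event-triggered synergistic controllers with dwell-time transmission," arXiv:2505.09980, 2025.

[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983, pp. 181–191.

[3] S. P. Bhat and D. S. Bernstein, "A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon," *Syst. Control Lett.*, vol. 39, 2000.

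[4] J.-M. Coron, "Global asymptotic stabilization for controllable systems without drift," *Math. Control Signals Syst.*, vol. 5, 1992.

[5] F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[6] M. Malisoff, M. Krichman, and E. D. Sontag, "Global stabilization for systems evolving on manifolds," arXiv:math/0410277, 2004.

[7] F. Ancona and A. Bressan, "Patchy vector fields and asymptotic stabilization," *ESAIM Control Optim. Calc. Var.*, vol. 4, 1999.

[8] C. Prieur, R. Goebel, and A. R. Teel, "Hybrid feedback control and robust stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] C. G. Mayhew, R. G. Sanfelice, and A. R. Teel, "Quaternion-based hybrid control for robust global attitude tracking," *IEEE Trans. Autom. Control*, vol. 56, 2011.

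[10] I. Karafyllis and C. Kravaris, "Robust global stabilizability by means of sampled-data control with positive sampling rate," arXiv:0711.3072, 2007.

[11] C. M. Kellett and A. R. Teel, "Discrete-time asymptotic controllability implies smooth control-Lyapunov function," *Syst. Control Lett.*, vol. 52, 2004.

[12] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[13] R. Postoyan, P. Tabuada, D. Nešić, and A. Anta, "A framework for the event-triggered stabilization of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[14] A. V. Proskurnikov and M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980, 2018.

[15] M. Abdelrahim, R. Postoyan, J. Daafouz, and D. Nešić, "Stabilization of nonlinear systems using event-triggered output feedback controllers," arXiv:1408.5738, 2014.

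[16] M. Gromov, *Partial Differential Relations*. Springer, 1986.

[17] D. Aeyels, "Generic observability of differentiable systems," *SIAM J. Control Optim.*, vol. 19, 1981.

[18] F. Boarotto and M. Sigalotti, "Dwell-time control sets and applications to the stability analysis of linear switched systems," arXiv:1902.03757, 2019.

[19] R. Goebel, R. G. Sanfelice, and A. R. Teel, *Hybrid Dynamical Systems: Modeling, Stability, and Robustness*. Princeton University Press, 2012.

[20] J.-M. Coron, *Control and Nonlinearity*. American Mathematical Society, 2007.
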